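\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\title{Approximate Secular Equations for Nonconvex Subproblems\\ with Several Multipliers and Random Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic regularization and trust-region subproblems have one multiplier, and they can be solved globally at about the cost of an extreme eigenvalue. With $k$ quadratic constraints or $k$ regularizers, the hidden convexity behind this fact is lost. We show that the low cost survives if $k$ numbers in the problem are random. Let $k$ be fixed, let the matrices and vectors be arbitrary with norm at most one, and let the solution be sought in the unit ball. Suppose that the right-hand sides of the constraints, or additive offsets inside the regularizers, have joint density at most $\phi$. With probability $0.99$, our solver reduces the global problem to one of dimension $\phi\,\mathrm{polylog}(1/\varepsilon)$, with error $\varepsilon$ in the objective and the constraints. It uses $\mathcal{O}(\phi\log(1/\varepsilon))$ smallest-eigenvalue computations and $\phi\,\mathrm{polylog}(1/\varepsilon)$ approximate linear solves. These take $\widetilde{\mathcal{O}}(\phi/\sqrt{\varepsilon})$ matrix-vector products, or $\widetilde{\mathcal{O}}(\phi n^{\omega})$ operations for dense data in dimension $n$, where $\omega$ is the matrix multiplication exponent. Neither exponent depends on $k$. We also prove that the expected number of distinct local minimum values is $\mathcal{O}(\phi)$ in every dimension. The results are for exact arithmetic, and the constants and the powers of logarithms depend on $k$.
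\end{abstract}

\section{Introduction}
Each iteration of cubic regularization~\cite{NP,CGT} or of a trust-region method minimizes a nonconvex quadratic under one regularizer or one constraint. If several norms are used, or if the outer problem has constraints as in the method of Celis, Dennis and Tapia~\cite{CDT}, the subproblem involves several quadratic forms. We study the problem
\begin{equation}\label{P}
f^*=\min_{\|x\|\le1}\ f_0(x)+F\big(f(x)-y\big),\qquad f_i(x)=x^\T A_ix+2b_i^\T x,\quad f=(f_1,\dots,f_k).
\end{equation}
We make the following assumptions throughout. The $A_i\in\R^{n\times n}$ are symmetric, with $\|A_i\|\le1$ and $\|b_i\|\le1$. The function $F$ is closed and convex, its domain is a nonempty subset of $[-6,6]^k$, and $0\le F\le k$ there. We can minimize $\ip{u}{a}+\gamma F(a)$ over $a\in\dom F$ at unit cost for $\gamma\ge0$. All these data are fixed and arbitrary. Only the shift $y\in[-3,3]^k$ is random, with a density bounded by $\phi$.

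There are two main examples. If $F$ is the indicator function of $[-6,0]^k$, $f_1(x)=\|x\|^2$ and $y_1\in[0,1]$, then \eqref{P} is the quadratically constrained problem
\begin{equation}\label{QC}
\min\ f_0(x)\quad\text{subject to}\quad \|x\|^2\le y_1,\quad f_i(x)\le y_i\quad(2\le i\le k).
\end{equation}
If $A_i\succeq0$ and $b_i=0$ for $i\ge1$, $F(a)=\sum_i\rho_ia_i^{3/2}/3$ on $[0,2]^k$ with $\rho_i\in[0,1]$, and $\xi=-y\in[0,1]^k$, we get cubic regularization with $k$ seminorms and offsets $\xi_i$:
\begin{equation}\label{CR}
\min\ f_0(x)+\sum_{i=1}^k\frac{\rho_i}{3}\big(x^\T A_ix+\xi_i\big)^{3/2}.
\end{equation}
For \eqref{CR} we assume that some global minimizer lies in the unit ball. The usual cubic regularization subproblem has $k=1$, $A_1=I$ and $\xi_1=0$.

With one Euclidean regularizer or constraint, the multiplier solves a scalar secular equation. Gao, Yue and Ng~\cite{GYN} approximate this equation by keeping the $m$ smallest eigenpairs and expanding the other terms about a single point. Their solver needs only matrix-vector products, and they leave the choice of $m$ open. Accuracy $\varepsilon$ is known to be reachable with $\widetilde{\mathcal{O}}(\varepsilon^{-1/2})$ products~\cite{HK,CD}, and Jiang and Li~\cite{JL} extend this to one indefinite constraint under a regularity condition. These bounds rest on the Lanczos method.

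\begin{proposition}[\cite{KW,HK}]\label{prop:lanczos}
Let $A$ be symmetric of order $n$ with $\|A\|\le\Lambda$, and let $0<\eta\le\Lambda$. With probability at least $1-\delta$, the randomized Lanczos method finds a unit vector $v$ with $v^\T Av\le\lambda_{\min}(A)+\eta$ using $\mathcal{O}(\sqrt{\Lambda/\eta}\,\log(n/\delta))$ products with $A$.
\end{proposition}

For $k\ge2$ the Hessian of the Lagrangian may be indefinite at a global minimizer~\cite{Yuan}. The semidefinite relaxation then has a gap, and tightening it remains an active subject~\cite{BA}. For $k=2$, Sakaue et al.~\cite{SNTI} compute all multipliers from a two-parameter eigenvalue problem at cost $\mathcal{O}(n^6)$. For general $k$, global methods come from real algebraic geometry~\cite{Barvinok,GP,Bienstock}.

\begin{proposition}[\cite{Bienstock}]\label{prop:bienstock}
Fix the number of constraints. Consider minimizing a quadratic function under quadratic inequality constraints, one of them strictly convex, with rational data. In time polynomial in the input size and $\log(1/\eta)$, one can either prove infeasibility or find a point that violates each constraint by at most $\eta$ and whose objective value exceeds the optimum by at most $\eta$.
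\end{proposition}

These methods work with whole matrices, and their running time is a polynomial in $n$ whose degree grows with $k$. This restricts them to small problems.

Our main contribution is to show that, for all but a small fraction of shifts $y$, problem \eqref{P} costs about as much as a subproblem with one multiplier. We call $x$ an \emph{$\varepsilon$-solution} if $\|x\|\le2$ and some $a\in\dom F$ satisfies
\[
\|f(x)-y-a\|_\infty\le\varepsilon,\qquad f_0(x)+F(a)\le f^*+\varepsilon .
\]
For fixed $k$, Theorem~\ref{thm:main} finds a subspace of dimension $J\,\mathrm{polylog}(1/\varepsilon)$ that contains an $\varepsilon$-solution whenever $f^*<\infty$. The cost is $\widetilde{\mathcal{O}}(J/\sqrt\varepsilon)$ matrix-vector products or $\widetilde{\mathcal{O}}(Jn^\omega)$ operations, where $J$ has expectation $\mathcal{O}(\phi\log(1/\varepsilon))$. For \eqref{QC} and \eqref{CR}, Proposition~\ref{prop:bienstock} then solves the reduced problem in time independent of $n$. No eigenvalue gap or constraint qualification is assumed. As in~\cite{GYN}, we keep the $m$ smallest eigenpairs and expand the rest, and we prove that $m$ need depend only on $k$. Theorem~\ref{thm:local} bounds the expected number of local minimum values of \eqref{QC} and \eqref{CR} by $\mathcal{O}(\phi)$.

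The model is that of smoothed analysis~\cite{ST}, with randomness in $k$ numbers only. Qualitative results for generic right-hand sides go back to~\cite{SR}. Several tools are borrowed. The volume estimate behind Theorem~\ref{thm:count} is a form of the economic cap covering argument~\cite{BL}. Lemma~\ref{lem:tverberg} and its use in Theorem~\ref{thm:error} follow work on higher-rank numerical ranges~\cite{KLV,LP}. The exchange step in Lemma~\ref{lem:norm} is that of barycentric spanners~\cite{AK}. Series expansions in a parameter are standard in model reduction~\cite{CDV}, and subspaces of extreme eigenvectors are used in eigenvalue optimization~\cite{KMMM}. The new step is to apply cap covering to sums of the smallest eigenvalues, so that one convex body controls every branch of the nonconvex problem.

The letter $C$ denotes positive constants that depend only on $k$. The symbol $\widetilde{\mathcal{O}}$ also hides powers of $\log(n/(\varepsilon\delta))$, where $\delta$ is the failure probability. We count operations in exact real arithmetic, and $\omega>2$ is any number such that matrices of order $n$ can be multiplied in $\mathcal{O}(n^\omega)$ operations.

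\section{The Truncated Secular System}\label{sec:system}
We first make the problem homogeneous. Put $d=k+2$ and $m=(d+1)^4+1$. For $X=(x,\vartheta,r)\in\R^n\times\R\times\R^m$, let
\[
q(X)=\big(\vartheta^2,\ x^\T A_1x+2\vartheta b_1^\T x,\ \dots,\ x^\T A_kx+2\vartheta b_k^\T x,\ x^\T A_0x+2\vartheta b_0^\T x\big)\in\R^d .
\]
Then $q_i(X)=X^\T H_iX$ with $H_i$ symmetric and $\|H_i\|\le2$. The block $r$ is a slack variable. The solver draws $\tau$ uniformly from $[1/4,1/2]$, independently of $y$. Define the compact convex set and the line
\[
\G=\{(0,-a,\gamma):F(a)\le\gamma\le k\},\qquad \LL=\{z(t):t\in\R\},\quad z(t)=\tau(1,y,t).
\]
Suppose that $\|x\|\le1$ and $a=f(x)-y\in\dom F$. Choose $r$ so that $X=(\sqrt\tau x,\sqrt\tau,r)$ is a unit vector, and let $g=(0,-a,F(a))$. Then
\begin{equation}\label{lift}
q(X)+\tau g=z\big(f_0(x)+F(a)\big).
\end{equation}

For a multiplier $u\in\R^d$, with Euclidean length $|u|$, let $H(u)=\sum_iu_iH_i$. Its eigenvalues are $\lambda_1(u)\le\lambda_2(u)\le\cdots$. For $u\ne0$, fix orthonormal eigenvectors $X_j(u)$ and a minimizer $g(u)$ of $\ip{u}{\cdot}$ over $\G$, all depending only on $u/|u|$. In the nondegenerate case, the analogue of the secular equation is the system
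\[
p_j(u):=q(X_j(u))+\tau g(u)\in\LL .
\]
The maps $p_j$ can be discontinuous, so we need a robust form of this condition.

For $0\le j\le m$, let $\Omega_j$ be the convex hull of the sums $q(v_1)+\dots+q(v_j)$ over orthonormal $v_1,\dots,v_j$, with $\Omega_0=\{0\}$. By Ky Fan's principle, the minimum of $\ip{u}{\cdot}$ over $\Omega_j$ is $\lambda_1(u)+\dots+\lambda_j(u)$. With $\B$ the unit ball of $\R^d$, put
\[
\Omega=\B+\G+\Omega_1+\dots+\Omega_m,\qquad \Phi(u)=\min_{z\in\Omega}\ip{u}{z}.
\]
We have $\Omega\subset M\B$ for $M=1+7k+\sqrt d\,m(m+1)$. The \emph{excess} at $u$ of a point $z$ in a set $K$ is $\ip{u}{z}-\min_K\ip{u}{\cdot}$. For $K=\Omega$ we write it as $e(u,z)$. It is the sum of the excesses of the parts of $z$ in the summands. Define
\[
\Omega(u)=\{z\in\Omega:e(u,z)\le1\},\qquad D(u)=\Omega(u)-\Omega(u),\qquad \|\Delta\|_u=\max_{z\in D(u)}\ip{\Delta}{z}.
\]
The tolerance is always $1$. Higher accuracy corresponds to longer multipliers.

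\begin{lemma}\label{lem:basic}
(a) If $s\ge1$ and two points of $\Omega$, or of one summand, have excess at most $s$ at $u$, then their difference lies in $sD(u)$.

(b) If $\|u'-u\|_u\le\frac12$, then $\frac12(1+e(u,z))\le1+e(u',z)\le2(1+e(u,z))$ on $\Omega$. Moreover, $D(u')\subset3D(u)$ and $D(u)\subset3D(u')$.

(c) $D(u)\subset D(su)$ for $0\le s\le1$, $D(u)\subset2D(2u)$, and $\|u\|_u\le1$.

(d) $(1+2|u|)^{-1}\B\subset D(u)\subset2M\B$.
\end{lemma}
\begin{proof}
Let $z_0\in\Omega$ have excess zero at $u$. For (a), contract both points towards $z_0$ by the factor $1/s$. For a summand, first add minimizers over the other summands.

For (b), write $e=e(u,z)$. By (a), $|\ip{u'-u}{z-z_0}|\le(1+e)/2$. Thus $(e-1)/2\le\ip{u'}{z-z_0}\le(3e+1)/2$ for all $z\in\Omega$. The lower bound gives $0\le e(u',z_0)\le1/2$, and adding this proves the two inequalities. Excess at most $1$ at either multiplier implies excess at most $3$ at the other, so (a) gives the inclusions.

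Part (c) follows from $e(su,z)=s\,e(u,z)$, from (a), and from $0\le e(u,\cdot)\le1$ on $\Omega(u)$. For (d), note that $\B$ contains a ball of radius $(1+2|u|)^{-1}$ on which the excess is at most $1$.
\end{proof}

\begin{definition}
A multiplier $u\neq0$ is \emph{$\Gamma$-active} if $\LL$ meets $p_j(u)+\Gamma D(u)$ for some $j\le d+1$.
\end{definition}

\begin{lemma}\label{lem:active}
(a) Let $s\ge1$, $j\le m$ and $g\in\G$. Let $v_1,\dots,v_j$ be orthonormal, and put $\zeta_i=q(v_1)+\dots+q(v_i)$. If $\zeta_j\in\Omega_j$, $\zeta_{j-1}\in\Omega_{j-1}$ and $g$ have excess at most $s$ at $u$, then $q(v_j)+\tau g\in p_j(u)+3sD(u)$.

(b) If $\|u'-u\|_u\le\frac12$, then $p_j(u')+\Gamma D(u')\subset p_j(u)+(3\Gamma+3)D(u)$ for $j\le m$.

(c) If $u$ is $\Gamma$-active, so is $su$ for $0<s\le1$.
\end{lemma}\begin{proof}
For (a), write $q(v_j)=\zeta_j-\zeta_{j-1}$ and apply Lemma~\ref{lem:basic}(a) three times. For (b), the minimizers at $u'$ over all the summands have total excess at most $1$ at $u$, by Lemma~\ref{lem:basic}(b). Now use (a) and $D(u')\subset3D(u)$. Part (c) follows from Lemma~\ref{lem:basic}(c).
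\end{proof}

\subsection{Existence of an Active Root}
A solution may lie in a large cluster of eigenvalues, where $m$ eigenvectors cannot approximate it. We deal with clusters through subspaces on which $q$ is constant. Call $Y$ and $Z$ \emph{uncoupled} if $Y^\T Z=0$ and $Y^\T H_iZ=0$ for all $i$. For given $Z$, these are $d+1$ linear conditions on $Y$.

\begin{lemma}[\cite{KLV,LP}]\label{lem:tverberg}
Every subspace of dimension $m$ contains a subspace of dimension $(d+1)^2+1$ on whose unit vectors $q$ is constant.
\end{lemma}
\begin{proof}
Choose $(d+1)^3+1$ pairwise uncoupled unit vectors $Y_i$ one at a time. Each is subject to at most $(d+1)^4<m$ conditions. Tverberg's theorem~\cite{Tverberg} splits any $(d+1)l+1$ points of $\R^d$ into $l+1$ groups whose convex hulls share a point. Apply it to the points $q(Y_i)$ with $l=(d+1)^2$, and call the common point $\kappa$. For each group, write $\kappa=\sum\gamma_iq(Y_i)$ as a convex combination and form $\sum\sqrt{\gamma_i}\,Y_i$. These unit vectors are pairwise uncoupled and $q$ equals $\kappa$ on each. Their span is the required subspace.
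\end{proof}

\begin{lemma}\label{lem:root}
Let $f^*<\infty$ and $R\ge1$. Let $(\kappa_i)$ be a finite, possibly empty, family of points, each the constant value of $q$ on the unit vectors of a subspace of dimension at least $d+1$. Then there are $t\le f^*$, $g\in\G$, a vector $X$, weights $\alpha_i\ge0$ with $\|X\|^2+\sum\alpha_i=1$, a multiplier $u^*$ with $|u^*|=R$, and $\lambda\in\R$ such that

(i) $|q(X)+\sum\alpha_i\kappa_i+\tau g-z(t)|\le10/R$;

(ii) $H(u^*)X=\lambda X$, and $\lambda\le\ip{u^*}{\kappa_i}-5$ for every $i$;

(iii) $u^*$ is $45$-active.
\end{lemma}
\begin{proof}
\textbf{A penalized problem.} For $W=(X,\beta)$ put $\hat q(W)=q(X)+\sum\beta_i^2\kappa_i$, and let $\hat H_1,\dots,\hat H_d$ be the matrices of these forms. Minimize
\[
R\,|\hat q(W)+\tau g-z(t)|+5\|X\|^2\qquad\text{over }\|W\|=1,\ g\in\G .
\]
The minimum is continuous in $t$. It is at most $5$ at $t=f^*$ by \eqref{lift}, and it tends to infinity as $t\to-\infty$. Choose $t\le f^*$ where it equals $10$, take a minimizer, and put $\alpha_i=\beta_i^2$. The residual $\hat q(W)+\tau g-z(t)$ has length between $5/R$ and $10/R$, which proves (i). Let $u^*$ be the residual rescaled to length $R$.

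\textbf{Optimality conditions.} The residual is nonzero, so the objective is smooth near the minimizer. Hence $g$ minimizes $\ip{u^*}{\cdot}$ over $\G$, and $QW=\sigma W$ for some $\sigma$, where
\[
Q=(H(u^*)+5I)\oplus\mathrm{diag}\big(\ip{u^*}{\kappa_i}\big).
\]
Let $W'=(X',\beta')$ be a unit vector orthogonal to $W$ and to every $\hat H_iW$. From $W'^\T QW=0$ we get $X'^\T X=0$. Along $W\cos s+W'\sin s$, both $\hat q$ and the penalty are therefore affine in $\sin^2s$. Differentiating in $\sin^2s$ at zero gives $W'^\T QW'\ge\sigma$.

Such vectors span a subspace of codimension at most $d$ in $W^\perp$. So $Q-\sigma I$ has at most $d$ negative eigenvalues, and $\lambda:=\sigma-5$ satisfies $\lambda\le\lambda_{d+1}(u^*)$. If $\beta_i=0$, we may take $W'$ to be the corresponding coordinate vector, which gives $\ip{u^*}{\kappa_i}\ge\sigma$. If $\beta_i\ne0$, then $QW=\sigma W$ gives equality. This proves (ii).

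\textbf{Activity.} We omit the argument $u^*$. If $\beta=0$, then $X$ can serve as the $j$th eigenvector for some $j\le d+1$. Lemma~\ref{lem:active}(a) gives $\hat q(W)+\tau g\in p_j+3D$.

Suppose that $\beta\ne0$. For each $i$ with $\beta_i\neq0$, there is a unit vector $Y\perp X_1,\dots,X_d$ with $q(Y)=\kappa_i$. Hence $\lambda_{d+1}\le Y^\T HY=\sigma\le\lambda_{d+1}+5$. Lemma~\ref{lem:active}(a), applied to $X_1,\dots,X_d,Y$, gives $\kappa_i+\tau g\in p_{d+1}+15D$. If $X\ne0$, its eigenvalue satisfies $\lambda_{d+1}-5\le\lambda\le\lambda_{d+1}$. Take orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{d+1}$ that include $X/\|X\|$, and list that vector last. Then $\zeta_{d+1}$ has excess $0$ and $\zeta_d$ has excess $\lambda_{d+1}-\lambda\le5$. Thus $q(X/\|X\|)+\tau g\in p_{d+1}+15D$ as well. By convexity, $\hat q(W)+\tau g\in p_{d+1}+15D$.

In both cases the residual lies in $30D$ by Lemma~\ref{lem:basic}(d), and (iii) follows.
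\end{proof}

\subsection{Error Analysis}\label{sec:error}
A \emph{frame} at $u$ is a list of orthonormal vectors $v_1,\dots,v_m$ with $v_i^\T H(u)v_i\le\lambda_i(u)+1/(4m^2)$. Its partial sums $\zeta_j=q(v_1)+\dots+q(v_j)$ have total excess at most $1/4$ at $u$. The next lemma shows that one frame splits the spectrum for all nearby multipliers.

\begin{lemma}\label{lem:split}
Let $v_1,\dots,v_m$ be a frame at $u$, let $\|u'-u\|_u\le\frac12$, and put $\mu(u')=v_m^\T H(u')v_m$. For unit vectors $Y$,
\begin{align*}
Y^\T H(u')Y&\ge\mu(u')-2\quad\text{if }Y\perp v_1,\dots,v_{m-1},\\
Y^\T H(u')Y&\le\mu(u')+2\quad\text{if }Y\in\mathrm{span}(v_1,\dots,v_m).
\end{align*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(b), each $\zeta_j$ has excess at most $2$ at $u'$. In the first case, compare $\zeta_m$ with $\zeta_{m-1}+q(Y)\in\Omega_m$. In the second case, complete $Y$ to an orthonormal basis of the span. Invariance of the trace gives $\zeta_m-q(Y)\in\Omega_{m-1}$, and we compare this point with $\zeta_{m-1}$.
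\end{proof}

We now define the truncation. Let $R\ge4$ and $R/2\le|u|\le2R$, and fix a frame at $u$. Let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_{m-1}$. On the range of $\Pi$, put
\[
T(u')=\Pi\big(H(u')-\mu(u')I+2I\big)\Pi .
\]
This is affine in $u'$, and it is positive semidefinite when $\|u'-u\|_u\le1/2$. For each power of two $s$ in $[2,8\sqrt dR]$, choose a symmetric $P_s$ with
\begin{equation}\label{precond}
\tfrac78(T(u)+sI)^{-1}\preceq P_s\preceq\tfrac98(T(u)+sI)^{-1}.
\end{equation}
Define matrix polynomials in the $d+1$ scalar variables $(u',\lambda)$ by
\begin{equation}\label{series}
Z_0=[v_1,\dots,v_{m-1}],\qquad Z_{i+1}=Z_i-P_s\Pi\big(H(u')-\lambda I\big)Z_i .
\end{equation}
Stop at $i_0=\lceil C\log R\rceil$, for a sufficiently large $C$. Let $S_u$ be spanned by the frame and by the columns of all coefficients of $Z_{i_0}$, over all $s$. Since $Z_i$ has degree at most $i$, we have $\dim S_u\le C\log^{d+2}R$.

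Call a finite set $\U\subset\{R/2\le|u|\le2R\}$ an \emph{$R$-cover} if every $45$-active $u^*$ with $|u^*|=R$ satisfies $\|u^*-u\|_u\le1/8$ for some $u\in\U$.

\begin{theorem}\label{thm:error}
There is a constant $C_0\ge4$, depending only on $k$, with the following property. Let $f^*<\infty$, $0<\varepsilon\le1$ and $R\ge C_0/\varepsilon$, and let $\U$ be an $R$-cover. Then the projection of $\sum_{u\in\U}S_u$ onto the $x$-coordinates contains an $\varepsilon$-solution of \eqref{P}.
\end{theorem}

The proof is in Appendix~\ref{app:error}. The error bounds in~\cite{GYN} involve the gap $\lambda_m-\lambda_1$ and the spread of the discarded eigenvalues. Theorem~\ref{thm:error} involves neither, because the penalty in Lemma~\ref{lem:root} creates the separation that the series needs.

\section{The Secular System with a Random Shift}
\subsection{The Number of Active Multipliers}
For $\ell\ge0$, fix a maximal subset $\N_\ell$ of $\{2^{\ell-1}\le|u|\le2^{\ell+1}\}$ in which distinct points satisfy
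\[
\max\{\|u-u'\|_u,\ \|u-u'\|_{u'}\}>\tfrac12 .
\]
Lemma~\ref{lem:basic}(d) gives $|\N_\ell|\le C2^{\ell d}$. By maximality, every $u'$ in this shell has $\|u'-u\|_u\le1/2$ for some $u\in\N_\ell$. The sets $\N_\ell$ do not depend on $y$ or $\tau$, and they are used only in the analysis. Let $J_\ell(\Gamma)$ be the number of $\Gamma$-active points in $\N_\ell$.

\begin{theorem}\label{thm:count}
If $y$ has density at most $\phi$, then $\mathbb{E}\,J_\ell(\Gamma)\le C\,\Gamma^{d-1}\phi$ for all $\ell\ge0$ and $\Gamma\ge1$.
\end{theorem}

The bound depends on neither $n$ nor $\ell$. As the accuracy increases, the net grows, but the sets $D(u)$ shrink at a matching rate. The proof is in Appendix~\ref{app:count}.

\subsection{The Number of Local Minimum Values}
The trust-region subproblem has at most one local minimizer that is not global~\cite{Martinez}. With more constraints there is no bound independent of $n$. For example, let $a_j=j/n$ and minimize
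\[
\sum_ja_j^2x_j^2-s^2+\frac{s}{4n}\quad\text{subject to}\quad\|x\|^2=1,\quad s=\sum_ja_jx_j^2 .
\]
The first two terms are the variance of $a$ under the weights $x_j^2$. When $x_j^2\ge1/2$, this variance is at least $|s-a_j|/(2n)$. So the $j$th coordinate vector is a local minimizer, with value $a_j/(4n)$. After rescaling, this is an instance of \eqref{QC} with $k=5$ and $n$ distinct local minimum values. The next theorem shows that such right-hand sides are exceptional.

\begin{theorem}\label{thm:local}
Consider \eqref{QC} or \eqref{CR}, with $y$ of density at most $\phi$. The expected number of distinct objective values attained at local minimizers in the unit ball is at most $C\phi$.
\end{theorem}

The proof, in Appendix~\ref{app:local}, lets $\ell$ tend to infinity in Theorem~\ref{thm:count}.

\section{Implementation Details}
Let $L=\lceil\log_2(C_0/\varepsilon)\rceil$ and $R=2^L$. The solver has three steps.

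\smallskip\noindent
\textbf{Step 1:} search for active multipliers at the levels $\ell=0,\dots,L$, ending with an $R$-cover $\U_L$.\\
\textbf{Step 2:} form $S_u$ for each $u\in\U_L$, and let $S$ be the projection of their sum onto the $x$-coordinates.\\
\textbf{Step 3:} solve the problem restricted to $S$.

\begin{theorem}\label{thm:main}
Fix $k$, let $\varepsilon,\delta\in(0,1/2]$, and let \eqref{P} satisfy the assumptions of Section~1. There is a number $J\ge1$, determined by the data, $\varepsilon$, $y$ and $\tau$, with
\[
\mathbb{E}\,J\le C\phi\log(1/\varepsilon),
\]
such that for every $(y,\tau)$ the following hold with probability at least $1-\delta$.

(a) The subspace $S$ has dimension at most $CJL^{k+4}$. If $f^*<\infty$, it contains an $\varepsilon$-solution.

(b) Steps 1 and 2 use at most $CJ$ smallest-eigenvalue computations and $CJL^{k+5}$ applications of the operators $P_s$. These can be carried out with
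\[
CJ\,\varepsilon^{-1/2}\big(\log(n/\delta)+L^{k+5}\big)
\]
products with $A_0,\dots,A_k$ and $\widetilde{\mathcal{O}}(n)$ further operations per product. Alternatively, they can be carried out in $\widetilde{\mathcal{O}}(Jn^\omega)$ operations.

(c) For \eqref{QC}, Step 3 either correctly reports infeasibility or returns $x$ with $f_0(x)\le f^*+C\varepsilon$ and all constraints violated by at most $C\varepsilon$. For \eqref{CR}, it returns $x$ with objective value at most $f^*+C\varepsilon$. The work beyond the bounds in (b) is $\widetilde{\mathcal{O}}(nJ^2)+(JL)^C$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We make three remarks.

First, Markov's inequality gives $J\le C\phi\log(1/\varepsilon)/\eta$ with probability at least $1-\eta$. So for constant $\phi$ and $\eta$, problems \eqref{QC} and \eqref{CR} are solved globally in $n^\omega\,\mathrm{polylog}(n/\varepsilon)$ operations, for every fixed $k$.

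Second, the output is correct for every $y$. Only the cost is averaged. The density bound $\phi$ refers to the normalized data. For instance, independent uniform perturbations of width $s$ give $\phi=s^{-k}$.

Third, the exponent $1/2$ is optimal for large $n$. With $k=1$, $b_0=0$ and $y_1$ uniform in $[1/2,1]$, problem \eqref{QC} contains the estimation of an extreme eigenvalue. At a sufficiently small constant failure probability, this needs $\Omega(\varepsilon^{-1/2})$ products even for randomized algorithms~\cite{BHSW}.

\medskip\noindent
\textbf{Details for Step 1.} To compute a frame at $u$, let $v_i$ be an approximate smallest eigenvector of $H(u)$ compressed to the orthogonal complement of $v_1,\dots,v_{i-1}$. By the Courant--Fischer theorem, the smallest eigenvalue of this compression is at most $\lambda_i(u)$. A frame thus costs $m$ smallest-eigenvalue computations. Frames also determine $\|\cdot\|_u$ up to a constant factor.

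\begin{lemma}\label{lem:norm}
Suppose we know a basis $h_1,\dots,h_d$ with $\|h_j\|_u\le5$ and $\|\sum\gamma_jh_j\|_u\ge\|\gamma\|_\infty/C$ for all $\gamma$. Using a number of frames that depends only on $k$, at multipliers of length $\mathcal{O}(1+|u|)$, we can replace it by a basis with $\|h_j\|_u\le5$ for which the norm $\nu_u(\sum\gamma_jh_j):=5\|\gamma\|_1$ satisfies
\[
\|\cdot\|_u\le\nu_u\le40d\,\|\cdot\|_u .
\]
\end{lemma}
\begin{proof}
Put $s(\Delta)=2\Phi(u)-\Phi(u+\Delta)-\Phi(u-\Delta)$. For $z,z'\in\Omega(u)$,
\[
\Phi(u+\Delta)+\Phi(u-\Delta)\le\ip{u+\Delta}{z'}+\ip{u-\Delta}{z}\le2\Phi(u)+2-\ip{\Delta}{z-z'} .
\]
Hence $\|\Delta\|_u\le2+s(\Delta)$. If $z_0$ has excess zero at $u$, then $s(\Delta)=e(u+\Delta,z_0)+e(u-\Delta,z_0)$. This is at most $2$ when $\|\Delta\|_u\le1/2$, by Lemma~\ref{lem:basic}(b).

A frame overestimates $\Phi$ by at most $1/4$, so three frames give $s(\Delta)$ to within $1/2$. Accept $\Delta$ if the estimate is at most $5/2$. Every $\Delta$ with $\|\Delta\|_u\le1/2$ is accepted, and every accepted $\Delta$ has $\|\Delta\|_u\le5$.

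Test $\Delta=\sum\gamma_jh_j$ for all $\gamma\in(20d)^{-1}\mathbb{Z}^d$ with $\|\gamma\|_\infty=2$. If one is accepted, let it replace an $h_j$ with $|\gamma_j|=2$, and start again. Each exchange doubles the absolute determinant. Every basis obtained has bounded coordinates in the initial basis, so the number of exchanges is bounded.

At the end, all the tested vectors have norm above $1/2$. Any $\sum\gamma_jh_j$ with $\|\gamma\|_\infty=2$ is within $5d/(40d)=1/8$ of one of them. Hence $\|\sum\gamma_jh_j\|_u\ge\|\gamma\|_\infty/8$ for all $\gamma$, which gives the bounds on $\nu_u$. The lengths of the multipliers are bounded by Lemma~\ref{lem:basic}(d).
\end{proof}

Put $\theta=1/(5760d)$. The set $\U_\ell$ is built as follows.
\begin{enumerate}
\item At level $0$, the candidates form a Euclidean $\theta/(2M)$-net of the unit sphere. At level $\ell\ge1$, they are the points $2(u+\Delta)$, where $u\in\U_{\ell-1}$ and $\Delta$ runs over a $(\theta/6)$-net of the ball $\{\nu_u\le1/8\}$ in the norm $\nu_u$. Each net has at most $C$ points.
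\item Compute a frame and the norm $\nu$ at each candidate. In Lemma~\ref{lem:norm}, start from the standard basis divided by $M$ at level $0$, and from the basis of the parent $u$ divided by $3$ afterwards. Lemma~\ref{lem:basic}(b)--(d) shows that these bases satisfy the hypothesis.
\item Go through the candidates in any order. Retain $u'$ unless an earlier retained $u$ has $\nu_u(u'-u)\le1/16$.
\item Put a retained $u$ into $\U_\ell$ if $2^{\ell-1}\le|u|\le2^{\ell+1}$ and $\LL$ meets $q(v_j)+\tau g(u)+141\hat D(u)$ for some $j\le d+1$. Here $v_j$ belongs to the frame at $u$, and $\hat D(u)=\{z:|\ip{h_i}{z}|\le5\text{ for all }i\}$.
\end{enumerate}
The support function of $\hat D(u)$ is $\nu_u$, so $D(u)\subset\hat D(u)\subset40d\,D(u)$.

\medskip\noindent
\textbf{Details for Step 2.} The spectrum of $T(u)+sI$ lies in $[2,CR]$. A Chebyshev approximation of degree $\mathcal{O}(\sqrt R)$ to its inverse therefore satisfies \eqref{precond}. For dense data we use the exact inverse. The recursion \eqref{series} is run on the coefficients, which takes $C\log^{d+3}R$ applications of the operators $P_s$ for each $u$.

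\medskip\noindent
\textbf{Details for Step 3.} We compute an orthonormal basis of $S$ and restrict the functions $f_i$ to it. Problem \eqref{QC} then has the form required by Proposition~\ref{prop:bienstock}. For \eqref{CR}, introduce scalars $r_i,s_i$ and minimize $f_0(x)+\sum\rho_ir_is_i/3$ subject to
\[
x^\T A_ix+\xi_i\le r_i^2,\qquad r_i^2\le s_i,\qquad r_i\ge0,\qquad \|x\|^2+\sum_i(r_i^2+s_i^2)\le4+30k .
\]
In either case, round the coefficients to $\mathcal{O}(\log(JL/\varepsilon))$ bits, so that each function changes by at most $\varepsilon$ on the ball of radius $7\sqrt k$. Relax each constraint by $2\varepsilon$, and apply Proposition~\ref{prop:bienstock} with $\eta=\varepsilon$.

\medskip\noindent
\textbf{The selection of $m$.} The value $m=(k+3)^4+1$ works for every dimension, spectrum and accuracy. The test in Step 1 looks at only $k+3$ vectors of each frame. The larger value of $m$ comes from Lemma~\ref{lem:tverberg}, and we have not tried to minimize it.

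\section{Conclusion}
We extended truncated secular equations from one multiplier to any fixed number. When the $k$ shifts have bounded density, a global solution of \eqref{QC} or \eqref{CR} costs, with high constant probability, a logarithmic number of eigenvalue computations, a polylogarithmic number of linear solves, and one problem of polylogarithmic size. The exponents of $n$ and $1/\varepsilon$ are then those of the trust-region subproblem.

The results have clear limits. The constants grow rapidly with $k$, we do not analyze rounding errors, and we report no experiments. For cubic regularization the randomness must be in the offsets $\xi_i$. Whether random weights $\rho_i$ suffice when $\xi=0$ remains open.

\appendix

\section{Proof of Theorem~\ref{thm:error}}\label{app:error}
For each $u\in\U$, Lemma~\ref{lem:tverberg} gives a subspace $E_u$ of dimension $(d+1)^2+1$ in the span of the frame at $u$, with $q$ equal to a constant $\kappa_u$ on its unit vectors. Apply Lemma~\ref{lem:root} to the family $(\kappa_u)$, obtaining $t$, $g$, $X$, $(\alpha_u)$, $u^*$ and $\lambda$. Since $u^*$ is $45$-active, some $u\in\U$ has $\|\Delta\|_u\le1/8$, where $\Delta=u^*-u$. We use the notation of Section~\ref{sec:error} for this $u$.

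We first find $X'\in S_u$ with $\|X'-X\|\le1/R$. We may assume that $X\ne0$. Lemmas~\ref{lem:root}(ii) and~\ref{lem:split} give
\[
\lambda\le\ip{u^*}{\kappa_u}-5\le\mu(u^*)-3 .
\]
Put $s^*=\mu(u^*)-2-\lambda$. Since $\|H(u^*)\|\le2\sqrt dR$, we have $1\le s^*\le4\sqrt dR$. Choose a power of two $s\in[2,8\sqrt dR]$ with $s/2\le s^*\le s$. On the range of $\Pi$, let
\[
T^*=\Pi(H(u^*)-\lambda I)\Pi=T(u^*)+s^*I .
\]
The map $T$ is affine and $T(u\pm4\Delta)\succeq0$, so $\pm(T(u^*)-T(u))\preceq T(u)/4$. It follows that
\[
\tfrac12(T(u)+sI)\preceq T^*\preceq\tfrac32(T(u)+sI).
\]
By \eqref{precond}, the eigenvalues of $P_sT^*$ lie in $[7/16,27/16]$. This operator is self-adjoint for the inner product defined by $T^*$. So $I-P_sT^*$ has norm at most $11/16$ in that inner product.

Let $c=Z_0^\T X$. The error $Z_i(u^*,\lambda)c-X$ lies in the range of $\Pi$, and it has length at most $1$ for $i=0$. Since $(H(u^*)-\lambda I)X=0$, each step of \eqref{series} multiplies it by $I-P_sT^*$. Also $I\preceq T^*\preceq CRI$. Hence $X'=Z_{i_0}(u^*,\lambda)c\in S_u$ satisfies
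\[
\|X'-X\|\le C\sqrt R\,(11/16)^{i_0}\le1/R .
\]

Next we realize the weights by vectors. By Carath\'eodory's theorem, we can preserve $\sum\alpha_{u'}$ and $\sum\alpha_{u'}\kappa_{u'}$ with at most $d+1$ nonzero weights. For these indices, choose unit vectors $Y_{u'}\in E_{u'}$ one at a time, each uncoupled from $X'$ and from the earlier ones. This imposes at most $(d+1)^2$ conditions, which is less than $\dim E_{u'}$. The vector $X''=X'+\sum\sqrt{\alpha_{u'}}\,Y_{u'}$ lies in $\sum_{u'}S_{u'}$ and satisfies
\[
q(X'')=q(X')+\sum\alpha_{u'}\kappa_{u'},\qquad \big|\|X''\|^2-1\big|\le3/R .
\]
Write $\bar X=X''/\|X''\|=(x,\vartheta,r)$. Lemma~\ref{lem:root}(i) gives $|q(\bar X)+\tau g-z(t)|\le C/R$.

Finally, let $g=(0,-a,\gamma)$ and $\hat x=x/\vartheta$. The first coordinate gives $|\vartheta^2-\tau|\le C/R$. For large $C_0$, this implies $\vartheta^2\ge1/5$ and $\|\hat x\|\le2$. Dividing the other coordinates by $\vartheta^2$ gives
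\[
\|f(\hat x)-y-a\|_\infty\le C/R,\qquad f_0(\hat x)+\gamma\le t+C/R .
\]
Since $F(a)\le\gamma$ and $t\le f^*$, the vector $\hat x$ is an $\varepsilon$-solution when $C_0$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
Put $R=2^\ell$ and $a=1/(2d+2)$. For $u\in\N_\ell$, let $z_u$ be the centroid of $\Omega(u)$. A convex body $K\subset\R^d$ with centroid at the origin satisfies $-K\subset dK$~\cite{Schneider}. Hence $z_u+2aD(u)\subset\Omega(u)$. Put $K_u=z_u+aD(u)$.

We claim that each point $z$ lies in at most $C$ of the sets $K_u$. Suppose that $z\in K_u\cap K_{u'}$. Then $z+aD(u)\subset\Omega$. The affine function $e(u',\cdot)$ is nonnegative on this symmetric set and is at most $1$ at its center. Therefore $\|u'\|_u\le1/a$, and $e(u',\cdot)\le2$ on the set. Lemma~\ref{lem:basic}(a) now gives $aD(u)\subset D(u')$. By symmetry, $aD(u')\subset D(u)$.

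Fix one $u$ with $z\in K_u$. All $u'$ with $z\in K_{u'}$ lie in the ball of radius $1/a$ for $\|\cdot\|_u$. They satisfy $\|\cdot\|_{u'}\le\|\cdot\|_u/a$, so any two are more than $a/2$ apart in $\|\cdot\|_u$. Comparing volumes bounds their number by $(1+4/a^2)^d$. This proves the claim.

Every point of $K_u$ is within $1/|u|\le2/R$ of a supporting hyperplane of $\Omega$, and hence of its boundary. The points of $\Omega$ within this distance of the boundary have volume at most $2/R$ times the surface area of $\Omega$. That area is at most $C$, because $\Omega$ is convex and lies in $M\B$. With the claim, we obtain
\[
\sum_{u\in\N_\ell}\vol_d D(u)\le C/R .
\]

Let $\pi$ delete the last coordinate. The length of the chord of $D(u)$ above a point of $\pi D(u)$ is a nonnegative concave function of that point. It is at least $2/(5R)$ at the origin, by Lemma~\ref{lem:basic}(d). Comparison with a cone gives $\vol_dD(u)\ge\frac{2}{5Rd}\vol_{d-1}\pi D(u)$. Thus
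\begin{equation}\label{shadow}
\sum_{u\in\N_\ell}\vol_{d-1}\pi D(u)\le C .
\end{equation}

Fix $u$ and $j$, and write $\pi g(u)=(0,\bar g)$. The line $\LL$ meets $p_j(u)+\Gamma D(u)$ exactly when
\[
\big(\tau,\ \tau(y-\bar g)\big)\in\pi q(X_j(u))+\Gamma\,\pi D(u).
\]
The set on the right is not random. The map from $(\tau,y)$ to the vector on the left is injective with Jacobian $\tau^k\ge4^{-k}$. So that vector has density at most $4^{k+1}\phi$, and the event has probability at most $4^{k+1}\phi\,\Gamma^{d-1}\vol_{d-1}\pi D(u)$. Sum over $j\le d+1$ and $u\in\N_\ell$, and use \eqref{shadow}. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
We first discard a null set of shifts. For \eqref{QC}, apply Sard's theorem to each subfamily of the $f_i$. For almost every $y$, the gradients of the binding constraints are then linearly independent at every feasible point. For \eqref{CR}, almost surely every $\xi_i$ is positive, so the objective is smooth.

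Let $x$ be a local minimizer in the unit ball, with value $t$, and put $a=f(x)-y$. In both problems, the first- and second-order necessary conditions give $\sigma\in\partial F(a)$ as follows. With $A=A_0+\sum\sigma_iA_i$ and $b=b_0+\sum\sigma_ib_i$, we have $Ax+b=0$, and $A$ is positive semidefinite on the orthogonal complement of $\nabla f_1(x),\dots,\nabla f_k(x)$.

Put $w=(-b^\T x,\sigma,1)$. The quadratic form of $H(w)$ at $(x',\vartheta,r)$ is $(x'-\vartheta x)^\T A(x'-\vartheta x)$. Hence $H(w)$ has at most $k$ negative eigenvalues, and the vector $X$ of \eqref{lift} lies in its kernel. The point $g$ of \eqref{lift} minimizes $\ip{w}{\cdot}$ over $\G$, because $\sigma\in\partial F(a)$. Put $w_\ell=2^\ell w/|w|$. By Lemma~\ref{lem:active}(a),
\[
z(t)\in p_j(w_\ell)+3D(w_\ell)\qquad\text{for some }j\le k+1\text{ and all }\ell .
\]
Choose $u\in\N_\ell$ with $\|w_\ell-u\|_u\le1/2$. Lemma~\ref{lem:active}(b) gives $z(t)\in p_j(u)+12D(u)$, so $u$ is $12$-active.

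Suppose that another local minimum value $t'$ leads to the same pair $(u,j)$. Then $z(t)-z(t')\in24D(u)\subset72D(w_\ell)$. Take the inner product with $w_\ell$ and use $\|w_\ell\|_{w_\ell}\le1$. This gives
\[
\tau\,|t-t'|\,2^\ell/|w|\le72 ,
\]
which fails for large $\ell$ if $t\ne t'$. So any finite set of distinct values leads to distinct pairs for all large $\ell$. The number of values is therefore at most $(k+1)\liminf_\ell J_\ell(12)$. Fatou's lemma and Theorem~\ref{thm:count} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $J=1+\sum_{\ell=0}^LJ_\ell(17000d)$. Since $\phi\ge6^{-k}$, Theorem~\ref{thm:count} gives $\mathbb{E}J\le C\phi L$. We also have $J\le CR^d$ for every $(y,\tau)$. Assume for now that all the eigenvalue computations succeed.

\textbf{The search returns a cover.} Let $u^*$ be $45$-active with $|u^*|=R$, and put $w_\ell=2^{\ell-L}u^*$. Each $w_\ell$ is $45$-active by Lemma~\ref{lem:active}(c). We show by induction that some $u\in\U_\ell$ has $\nu_u(w_\ell-u)\le1/8$.

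First, some candidate $u'$ satisfies $\|w_\ell-u'\|_{w_\ell}\le\theta$. For $\ell=0$ this follows from Lemma~\ref{lem:basic}(d). For $\ell\ge1$, take $\bar u\in\U_{\ell-1}$ from the induction hypothesis and a net point $\Delta$ with $\nu_{\bar u}(w_{\ell-1}-\bar u-\Delta)\le\theta/6$. Since
\[
\|\cdot\|_{w_\ell}\le\|\cdot\|_{w_{\ell-1}}\le3\|\cdot\|_{\bar u}\le3\nu_{\bar u},
\]
the candidate $u'=2(\bar u+\Delta)$ has the stated property.

Some retained $u$, possibly $u'$ itself, has $\nu_u(u'-u)\le1/16$. Two applications of Lemma~\ref{lem:basic}(b) give $\|\cdot\|_u\le9\|\cdot\|_{w_\ell}$. Hence
\[
\nu_u(w_\ell-u)\le\tfrac1{16}+40d\cdot9\theta=\tfrac18 .
\]
Lemma~\ref{lem:basic}(d) gives $|w_\ell-u|\le(1+2|u|)/8$, so $2^{\ell-1}\le|u|\le2^{\ell+1}$. By Lemma~\ref{lem:active}(b), $u$ is $138$-active. By Lemma~\ref{lem:active}(a), the frame at $u$ satisfies $q(v_j)+\tau g(u)\in p_j(u)+3D(u)$. Thus $u$ passes the test with constant $141$, and the induction is complete. In particular, $\U_L$ is an $R$-cover.

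\textbf{The search is small.} Every $u'\in\U_\ell$ is $(141\cdot40d+3)$-active. Assign it to some $u\in\N_\ell$ with $\|u'-u\|_u\le1/2$. Then $u$ is $17000d$-active by Lemma~\ref{lem:active}(b). If $u'$ and $u''$ are assigned to the same $u$, and $u'$ was retained first, then
\[
\|u''-u'\|_u\ge\tfrac13\|u''-u'\|_{u'}\ge\frac{\nu_{u'}(u''-u')}{120d}>\frac1{1920d}.
\]
So at most $C$ points are assigned to each $u$, and $|\U_\ell|\le CJ_\ell(17000d)$. There are at most $CJ$ candidates in total, and each needs at most $C$ frames. Theorem~\ref{thm:error} and the bound on $\dim S_u$ now give (a). The first sentence of (b) follows as well.

\textbf{Cost with matrix-vector products.} All multipliers used have length at most $CR$, and the tolerance in a frame is a constant. Give the $i$th Lanczos run failure probability $\delta/(2i^2)$. Then all runs succeed with probability at least $1-\delta$, and in that case there are at most $CJ\le CR^d$ of them. By Proposition~\ref{prop:lanczos}, each uses $C\sqrt R\,(\log(n/\delta)+L)$ products. Each application of $P_s$ uses $C\sqrt R$ products. This gives the stated total.

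\textbf{Cost with dense matrices.} Each $P_s$ is formed in $\mathcal{O}(n^\omega)$ operations and applied in $\mathcal{O}(n^2)$. For an eigenvalue computation, negate, shift and scale the compressed matrix, and extend it by zero. This gives a nonzero matrix $0\preceq B\preceq I$ of order $N=n+m+1$, whose largest eigenvalue is needed to accuracy $\eta=1/(CR)$. For $p\ge C\eta^{-1}\log(N/\eta)$, splitting the spectrum at $(1-\eta/2)\lambda_{\max}(B)$ gives
\[
\frac{\operatorname{tr}B^{2p+1}}{\operatorname{tr}B^{2p}}\ge\lambda_{\max}(B)-\eta .
\]
The left side is a weighted average of the Rayleigh quotients of the nonzero columns of $B^p$. So one of these columns is accurate enough. Taking $p$ to be a power of two, repeated squaring finds it in $\widetilde{\mathcal{O}}(n^\omega)$ operations. This completes (b).

\textbf{The reduced problem.} Orthonormalizing $S$ and restricting the data take $(k+1)\dim S$ products and $\mathcal{O}(n(\dim S)^2)$ further operations. The products are within the bounds in (b). The comparisons in Step 1 and the call to Proposition~\ref{prop:bienstock} take $(JL)^C$ operations.

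If $f^*<\infty$, the $\varepsilon$-solution in $S$ is feasible for the rounded and relaxed problem, with value at most $f^*+C\varepsilon$. For \eqref{CR}, take $s_i=r_i^2=x^\T A_ix+\xi_i\le5$ with $r_i\ge0$ to see this. So infeasibility is reported only if $f^*=\infty$. Any returned point violates the unrounded constraints by at most $4\varepsilon$ and has value at most $f^*+C\varepsilon$. For \eqref{CR}, these approximate constraints imply $(x^\T A_ix+\xi_i)^{3/2}\le r_is_i+C\varepsilon$, so the same bound holds for the original objective. This proves (c). \qed

\end{document}
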